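# Anytime-Valid Inference for Quantile Distributional Reinforcement Learning with Function Approximation: Minimax Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how accurately the quantile Bellman fixed point $\theta_m$ can be inferred from one on-policy trajectory when the state space is arbitrary and $\theta_m$ lies in a known function class. We construct a confidence sequence for the whole function $\theta_m$ that is valid in finite samples without Bellman completeness, state coverage, or mixing. If $\delta(T)$ is the entropy-based regression rate of the class, the radius along the trajectory is of order at most $\sum_{j\ge0}\gamma^j\delta(T/K^j)$. Here $K$ is the ratio of an upper bound on the reward densities to a lower bound on the target densities at the quantiles, and the procedure does not need to know it. Lower bounds, valid for every number of quantiles, show that the resulting phase transition is real. With $\xi=\log(1/\gamma)/\log K$, the minimax rate over $\beta$-Hölder classes on $[0,1]^d$ is $T^{-\min\{\beta/(2\beta+d),\,\xi\}}$, up to a logarithm when the two exponents coincide. Over $d$-dimensional linear classes it is $(d/T)^\xi$ whenever $K\gamma^2>1$. In particular, on-policy quantile evaluation can require a sample size exponential in the horizon. For well-conditioned linear classes, the same confidence sequence shrinks at the rate $\sqrt{\log\log T/T}$.

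## 1 Introduction

Distributional reinforcement learning describes a policy through the law of its return [2]. Many practical methods store $m$ quantiles of this law at each state and train them by quantile temporal-difference learning (QTD) [9]. In the tabular case, QTD converges to the fixed point $\theta_m$ of the quantile-projected Bellman equation [19]. In applications, however, the quantiles are represented by a function approximator, and most states are never visited.

The statistical theory of $\theta_m$ has so far been tabular. Cheng and Zhang [7] constructed anytime-valid confidence intervals of length $O(\sqrt{\log\log T/T})$ and posed the extension to function approximation and continuous states as an open direction. Their bound is governed by the least visited state, so it says nothing about large state spaces. For expected returns, on-policy data remove this difficulty, since states that are rarely visited have little influence on the value [20]. Two questions follow. Is valid inference on $\theta_m$ possible if we only know a function class that contains it? If so, do on-policy data give the usual regression rate?

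A small example shows what can go wrong. Let $\gamma=0.99$ and take states $0,\dots,60$. From $k<60$, the agent earns reward $1$, and moves to $k+1$ with probability $2/3$ and to $0$ otherwise. State $60$ is absorbing. If it pays $1$, then $\theta_m\equiv100$. Suppose instead that it pays $0$. The Bellman target at $k$ puts mass at least $2/(3m)$ on $1+\gamma\theta_m(k+1,1)$, which exceeds the lowest quantile level $1/(2m)$. Hence, for every $m$,
$$\theta_m(0,1)\le100(1-\gamma^{60})<46.$$
Yet the two expected returns at state $0$ differ by less than $10^{-6}$, and a trajectory of $10^9$ steps from $0$ reaches state $60$ with probability below $0.03$.

In this paper, we answer the first question affirmatively and find the threshold at which the answer to the second changes. The difficulty is that the projected Bellman operator contracts in the supremum norm, whereas a trajectory only controls averages. We compare the errors above consecutive thresholds. Lowering the threshold by a factor $\gamma$ multiplies the accumulated squared excess error by about $K\gamma^2$, and this recursion determines the rates.

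### 1.1 Our Contributions

We first construct a confidence sequence for $\theta_m$ in any totally bounded function class. Theorem 3.1 proves its coverage and bounds its radius on every set of visited states, with no ergodicity assumption. In effect, the part of $\theta_m$ determined $j$ steps ahead is learned from $T/K^j$ observations. Theorem 3.2 shows that the same procedure attains the iterated-logarithm rate for linear classes, which extends the rate of [7] to arbitrary state spaces.

We then prove that the loss of effective sample size cannot be avoided. For every $m$, the hard instances of Theorem 3.3 embed an off-policy evaluation problem with importance ratio $K$ into on-policy quantile evaluation. They mix rapidly and have positive Lipschitz reward densities. Corollary 3.2 combines the two sides into minimax rates, with transitions at $K\gamma^2=1$ for linear classes and at $K\gamma^{2+d/\beta}=1$ for Hölder classes.

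### 1.2 Related Work

**Distributional Reinforcement Learning.** Dabney et al. [9] proved that the projected operator contracts in $W_\infty$ and can expand $W_p$ for finite $p$. For finite state spaces with a generative model, efficiency theory, finite-sample guarantees for QTD, and near-minimax rates are given in [6], [5], and [8]. Wu et al. [23] estimate return distributions with function approximation under Bellman completeness. To our knowledge, neither confidence sequences nor minimax rates were known for $\theta_m$ with general function approximation.

**Statistical Analysis of Reinforcement Learning.** Value functions can be estimated at nonparametric regression rates from on-policy data [11], or from off-policy data with coverage [4]. Under realizability alone, Xie and Jiang [24] compare candidates in pairs and assume strong concentrability. Without such assumptions, off-policy evaluation can be exponentially hard [1, 15, 21], and our hard instances adapt the geometrically growing features of [1, 21].

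Related effects are known in other problems. Guan et al. [12] found the threshold $\gamma^2\rho_{\max}=1$, where $\rho_{\max}$ is the largest importance ratio, in upper bounds for an off-policy TD method. Hu and Wager [14] derived polynomial minimax rates from a trade-off between overlap and mixing. Du et al. [10] proved regret lower bounds exponential in the horizon for iterated CVaR. Our time shift along the observed path is borrowed from pathwise LSTD [17].

**Anytime-Valid Inference.** We use test supermartingales and betting [13, 22]. Betting on quantile Bellman scores, and examining a coordinate of maximal error, are ideas of [7]. Pairwise tests on nets and local entropy go back to Le Cam [18] and Birgé [3]. The new ingredients are the threshold recursion and the embedding behind the lower bounds.

Section 2 fixes the setting and Section 3 states the results. Section 4 derives them from five lemmas, which are proved in the appendices. Section 5 concludes.

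## 2 Preliminaries

### 2.1 Problem Setup

Consider an MDP with a standard Borel state space $\mathcal S$, finitely many actions, rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Put $V=(1-\gamma)^{-1}$. We observe one trajectory $(S_u,A_u,R_u)_{u\ge1}$ under a fixed policy, with an arbitrary initial law. Let $\mathscr F_t$ be generated by the first $t$ transitions, including $S_{t+1}$. Write $P$ for the state kernel under the policy, and $F_{s,s'}$ for the conditional CDF of $R_u$ given $(S_u,S_{u+1})=(s,s')$.

For $h:\mathcal S\times[m]\to\mathbb R$, set $|h|(s)=\max_i|h(s,i)|$. For a probability measure $\nu$ on $\mathcal S$ and a finite nonempty set $I$ of times, define
$$\|h\|_\infty=\sup_s|h|(s),\qquad\|h\|_\nu^2=\int|h|^2\,d\nu,\qquad\|h\|_I^2=\frac1{|I|}\sum_{u\in I}|h|(S_u)^2.$$

### 2.2 The Quantile Bellman Fixed Point

Let $\tau_i=(2i-1)/(2m)$. The function $\theta_m$ is defined by
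$$\theta_m(s,i)=\inf\{x:F_s^\star(x)\ge\tau_i\},\qquad F_s^\star(x)=\frac1m\sum_{j=1}^m\int F_{s,s'}\big(x-\gamma\theta_m(s',j)\big)\,P(ds'\mid s).$$
The underlying operator is monotone, and adding a constant $y$ to its argument adds $\gamma y$ to its value. It is therefore a $\gamma$-contraction in $\|\cdot\|_\infty$. Its unique bounded measurable fixed point takes values in $[0,V]$.

### 2.3 Main Assumptions

**Assumption 1.** The function $\theta_m$ belongs to a known class $\Theta$ of measurable functions $\mathcal S\times[m]\to[0,V]$ that is totally bounded in $\|\cdot\|_\infty$.

**Assumption 2.** There are constants $C_0>\kappa>0$ and $r\in(0,V]$ such that every $F_{s,s'}$ is $C_0$-Lipschitz and
$$|F_s^\star(\theta_m(s,i)+y)-\tau_i|\ge\kappa|y|\qquad\text{for all }s,\ i,\text{ and }|y|\le r.$$

Every tabular instance covered by [7] satisfies Assumption 2; see Section 4.1 there. Define
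$$K=\frac{C_0}\kappa>1,\qquad\xi=\frac{\log(1/\gamma)}{\log K}.$$
To interpret $K$, condition on the Bellman target being equal to the current quantile. By Bayes' rule, this multiplies the probability of a next state by at most $K$. Small errors in $\theta_m$ propagate through this conditioned kernel, while the data follow $P$.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $(\gamma,C_0,\kappa,r)$.

## 3 Main Results

Section 3.1 constructs the confidence sequence and bounds its radius. Section 3.2 treats linear classes, and Section 3.3 gives the lower bounds and minimax rates.

### 3.1 Anytime-Valid Inference by Pairwise Betting

Fix $\alpha\in(0,1)$. For $k\ge1$, let $\zeta_k=2^{-k}V$. Choose nested sets $\Theta_1\subseteq\Theta_2\subseteq\cdots\subseteq\Theta$, where $\Theta_k$ is maximal among sets whose points are more than $\zeta_k$ apart in $\|\cdot\|_\infty$. Let $\theta^{[k]}$ be the point of $\Theta_k$ nearest to $\theta$, so that $\|\theta-\theta^{[k]}\|_\infty\le\zeta_k$. Let $\operatorname{rk}_f(g)$ be the position of $g$ when $\Theta_k$ is sorted by distance from $f$. Ties are broken by a fixed order.

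We test a candidate $f\in\Theta_k$ against a rival $g\in\Theta_k$. At time $u$, let $i$ be the first index maximizing $|f(S_u,i)-g(S_u,i)|$. Let $\sigma$ be the sign of that difference, with $\sigma=1$ if it vanishes. Define
$$Y_u^{f,g}=\sigma\bigg[\frac1m\sum_{j=1}^m\mathbf 1\{R_u+\gamma f(S_{u+1},j)<f(S_u,i)-2\sigma\zeta_k\}-\tau_i\bigg]\in[-1,1].\tag{1}$$
The stake is proportional to the amount by which the disagreement exceeds a threshold. With $w_j=1/(j(j+1))$ and $\lambda_l=2^{-l}/V$, put
$$E_{t,k}(f)=\sum_{g\in\Theta_k}\sum_{b=1}^{2^k}\sum_{l\ge1}w_{\operatorname{rk}_f(g)}\,w_b\,2^{-l}\prod_{u=1}^t\Big(1+\lambda_l\big(|f-g|(S_u)-b\zeta_k\big)_+Y_u^{f,g}\Big),$$
$$\mathcal C_t=\Big\{\theta\in\Theta:\ E_{t,k}(\theta^{[k]})<\frac3{\alpha w_k}\ \text{ for all }1\le k\le t\Big\}.$$
The construction does not use $C_0$, $\kappa$, or $r$.

We measure the size of $\Theta$ by
$$\ell_k=\log\frac{4^k|\Theta_k|}\alpha,\qquad\delta(x)=\min\Big\{1,\ \min_{k\ge1}\big(2^{-k}+\sqrt{\ell_k/x}\big)\Big\},\quad x>0.$$
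This is the usual entropy bound for regression over $\Theta$ with $x$ observations.

**Theorem 3.1.** *Under Assumption 1, $\mathbb P(\theta_m\in\mathcal C_t\text{ for all }t)\ge1-\alpha/3$. If Assumption 2 also holds, then with probability at least $1-\alpha$ this coverage holds together with*
$$\|\theta-\theta_m\|_I\le\gamma^n\|\theta-\theta_m\|_\infty+C\sum_{0\le j<n}\gamma^j\,\delta\Big(\frac{|I|}{K^j}\Big)\tag{2}$$
*for all $t\ge1$, all $\theta\in\mathcal C_t$, all nonempty $I\subseteq[t]$, and all $n\in\{0,1,\dots,\infty\}$.*

For $n=\infty$ the first term vanishes. The set $I$ may depend on the data. Taking it to be the visits to one state bounds the error there in terms of that state's own visit count, whether or not other states have been seen.

A minorization condition turns (2) into a population bound.

**Corollary 3.1.** *Under Assumptions 1 and 2, suppose that $P^L(\cdot\mid s)\ge c_\nu\nu(\cdot)$ for all $s$, where $L\ge1$ and $c_\nu>0$. With probability at least $1-\alpha$, coverage holds at all times and, for all $t>L$,*
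$$\sup_{\theta\in\mathcal C_t}\|\theta-\theta_m\|_\nu\le\frac C{\sqrt{c_\nu}}\sum_{j\ge0}\gamma^j\,\delta\Big(\frac{\lfloor(t-1)/L\rfloor}{K^j}\Big).$$

Consider any linear functional $\int\mathbf c(s)^\top\theta(s,\cdot)\,\nu(ds)$ with $\|\mathbf c(s)\|_1\le1$. Its range over $\mathcal C_t$ gives an anytime-valid interval of length at most twice this bound.

### 3.2 The Iterated-Logarithm Rate for Linear Classes

Call $\Theta$ a *$d$-dimensional linear class* if the differences of its elements lie in a $d$-dimensional space $\mathcal H$ of bounded functions. Its conditioning is measured by the observable quantity
$$\Gamma_t=\sup_{h\in\mathcal H\setminus\{0\}}\frac{\|h\|_\infty}{\|h\|_{[t]}}\in[1,\infty].$$

**Theorem 3.2.** *Under Assumptions 1 and 2, let $\Theta$ be a $d$-dimensional linear class. With probability at least $1-\alpha$, coverage holds at all times and, for all $t\ge3$ with $\Gamma_t<\infty$,*
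$$\sup_{\theta\in\mathcal C_t}\|\theta-\theta_m\|_{[t]}\le C\,A(\Gamma_t)\sqrt{\frac{d\log(2d\Gamma_t)+\log\log t+\log(1/\alpha)}t},$$
*where*
$$A(\Gamma)=\begin{cases}1,&K\gamma^2<1,\\ \log(2\Gamma),&K\gamma^2=1,\\ \Gamma^{1/(2\xi)-1},&K\gamma^2>1.\end{cases}$$

Suppose that $\theta(s,i)=\phi(s)^\top v_i$ for bounded features $\phi$ whose empirical Gram matrices have a nonsingular limit. Then $\Gamma_t$ is eventually bounded, and $\mathcal C_t$ has supremum-norm diameter $O(\sqrt{\log\log t/t})$. One-hot features recover the tabular rate of [7], which is shown there to be classwise optimal.

### 3.3 Minimax Rates and the Phase Transition

In this subsection, fix any $m\ge1$, $\gamma\in(0,1)$, and $K>1$, and take
$$C_0\ge16V,\qquad\kappa=C_0/K,\qquad0<r\le\frac1{64m^3C_0}.\tag{3}$$
Let $\mathfrak M(\Theta,\nu)$ consist of the MDP–policy pairs that satisfy Assumptions 1 and 2 with these constants, start from $S_1\sim\nu$, and obey $P(\cdot\mid s)\ge(1-1/K)\nu(\cdot)$ for all $s$. Call an accuracy $\varepsilon$ *unattainable* if
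$$\inf_{\hat\theta}\ \sup_{\mathfrak M(\Theta,\nu)}\mathbb P\big(\|\hat\theta-\theta_m\|_\nu\ge\varepsilon\big)\ge\frac13,$$
where $\hat\theta$ ranges over all estimators based on $T$ transitions.

The *Hölder class* on $\mathcal S=[0,1]^d$ consists of the $[0,V]$-valued $\theta$ with $\|\theta(\cdot,i)\|_{C^\beta}\le2V$ for every $i$.

**Theorem 3.3.** *Assume (3), and let $d,T\ge1$ and $n\ge0$ be integers.*

*(a) On a state space with $d(n+1)+1$ elements, there are a $d$-dimensional linear class and a law $\nu$ for which*
$$\varepsilon=\frac{\gamma^n}{10^4m^3C_0}\min\Big\{1,\sqrt{dK^n/T}\Big\}$$
*is unattainable. When $d=1$, $\nu$ is a point mass at a state $s_0$. For any $i$, every interval that covers $\theta_m(s_0,i)$ with probability at least $1-\alpha$ throughout $\mathfrak M(\Theta,\nu)$ then has, at some instance, length at least $\varepsilon$ with probability at least $0.9-2\alpha$.*

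*(b) For the Hölder class with $\beta>0$, there are a law $\nu$ and a constant $c'>0$, both independent of $T$ and $n$, for which*
$$\varepsilon=c'\gamma^n\min\big\{1,(K^n/T)^{\beta/(2\beta+d)}\big\}$$
*is unattainable.*

Thus each term of the sum in (2) is necessary, up to a logarithm in the linear case.

**Corollary 3.2.** *Assume (3). The minimax rates in $\|\cdot\|_\nu$ over $\mathfrak M(\Theta,\nu)$ are as follows. In the linear case, $T\ge2d$ and the worst case is also taken over $\mathcal S$, $\Theta$, and $\nu$.*

| Class | Regime | Minimax rate |
|---|---|---|
| Hölder | $K\gamma^{2+d/\beta}<1$ | $T^{-\beta/(2\beta+d)}$ |
| Hölder | $K\gamma^{2+d/\beta}=1$ | $T^{-\xi}$, within a factor $\log T$ |
| Hölder | $K\gamma^{2+d/\beta}>1$ | $T^{-\xi}$ |
| Linear | $K\gamma^2\le1$ | $\sqrt{d/T}$, within a factor $\log^{3/2}(T/d)$ |
| Linear | $K\gamma^2>1$ | $(d/T)^\xi$ |

*The radius of $\mathcal C_T$ attains the upper bounds simultaneously over $T$. The constants may also depend on $m$ and $\alpha$, and in the Hölder case on $\beta$ and $d$.*

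To see the effect of the horizon, apply Theorem 3.3(a) with $d=1$, $K=2$, $C_0=16V$, and $n=\lfloor V/2\rfloor$, so that $\gamma^n\ge1/2$. Accuracy $10^{-6}(1-\gamma)/m^3$ then requires more than $2^{\lfloor V/2\rfloor}$ transitions, at a state that the policy occupies half of the time. Averaging truncated returns estimates the value of that state to the same accuracy from polynomially many transitions.

## 4 Proof Outlines

We derive the results of Section 3 here and prove the lemmas in Appendix A. We repeatedly use Ville's inequality: a nonnegative supermartingale with initial value at most $1$ ever reaches $1/p$ with probability at most $p$.

### 4.1 Coverage

Take $f=\theta_m^{[k]}$ in (1), and put $z_j=\theta_m(S_u,i)-\gamma\theta_m(S_{u+1},j)$. Then
$$|f(S_u,i)-\gamma f(S_{u+1},j)-z_j|<2\zeta_k.$$
If $\sigma=1$, the $j$th indicator is at most $\mathbf 1\{R_u<z_j\}$, and the average of these has conditional mean at most $\tau_i$. If $\sigma=-1$, it is at least $\mathbf 1\{R_u\le z_j\}$, and the average of these has conditional mean at least $\tau_i$.

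In both cases $\mathbb E[Y_u^{f,g}\mid\mathscr F_{u-1}]\le0$. The stakes are predictable and lie in $[0,1/2]$, so $E_{t,k}(f)$ is a nonnegative supermartingale with initial value at most $1$. Ville's inequality bounds the probability of ever excluding $\theta_m$ by $\sum_k\alpha w_k/3=\alpha/3$.

### 4.2 The Radius Bound

The first lemma shows that a bet against $f$ is profitable unless the disagreement at the next state is larger by roughly a factor $1/\gamma$. Write $H(a)=\int_0^a\min(y,r)\,dy$.

**Lemma 4.1.** *Let $f\in\Theta_k$, $g=\theta_m^{[k]}$, and $x\ge\zeta_k$. Put*
$$U_u=\big(|f-g|(S_u)-x\big)_+,\qquad W_u=\big(\gamma|f-g|(S_u)+4\zeta_k-x\big)_+.$$
*Then*
$$\mathbb E\Big[U_uY_u^{f,g}+\frac{C_0}2W_{u+1}^2\ \Big|\ \mathscr F_{u-1}\Big]\ge\kappa H(U_u).$$

Each next state becomes the current state one step later, so summing this inequality along the trajectory gives a recursion. To state it, let $k_0$ be the least integer with $18\zeta_{k_0}\le(1-\gamma)r$. For $\Delta\in[0,V]$, define the local complexity
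$$\ell_k(\Delta)=\log\frac{k(2+\Delta/\zeta_k)N_k(\Delta)}\alpha,\qquad N_k(\Delta)=\max_{f\in\Theta_k}\#\{g\in\Theta_k:\|f-g\|_\infty\le\Delta+2\zeta_k\}.$$
Since $k(2+2^k)\le4^k$, we have $\log2\le\ell_k(\Delta)\le\ell_k$.

**Lemma 4.2.** *With probability at least $1-\alpha/3$, the following holds for all $t\ge k_0$ and $\theta\in\mathcal C_t$. Put*
$$\Delta=\|\theta-\theta_m\|_\infty,\qquad Q(y)=\sum_{u=1}^t\big(|\theta-\theta_m|(S_u)-y\big)_+^2.$$
*Then, for all $k\le t$, $y\ge0$, and $\eta\in(0,1]$,*
$$Q(\gamma y+9\zeta_k)\le(1+\eta)K\gamma^2Q(y)+\frac C\eta\Big(\ell_k(\Delta)+\ell_{k_0}+\log\frac1\eta\Big).\tag{4}$$

*Proof of (2).* Work on the event of Lemma 4.2. Let $M=|I|$, $M_j=MK^{-j}$, and $\delta_j=\delta(M_j)$. Let $n_*$ be the first $j\ge0$ with $\delta_j>2^{-k_0}$. It is finite because $\delta_j=1$ for large $j$. Since
$$\gamma^{n_*}\Delta\le2^{k_0}V\gamma^{n_*}\delta_{n_*},$$
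the bound for $n=n_*$ implies the bound for every larger $n$. The case $n=0$ is trivial, so assume $1\le n\le n_*$.

For $j<n$, choose $k(j)$ with $\delta_j=2^{-k(j)}+\sqrt{\ell_{k(j)}/M_j}$. As $\delta_j\le2^{-k_0}$, we have $k_0\le k(j)\le\ell_{k(j)}\le M_j\le t$. Using $\ell_k\ge\log4^k$ and $x\ge\log x$, we also get
$$M_j\delta_j^2\ge M_j4^{-k(j)}+\ell_{k(j)}\ge\max\{\ell_{k(j)},\log M_j\}.\tag{5}$$
Define
$$\mathfrak R=\sum_{j<n}\gamma^j\delta_j,\qquad\eta_j=\max\Big\{\frac{\gamma^j\delta_j}{\mathfrak R},\frac1{M_j}\Big\},\qquad y_n=\Delta,\qquad y_j=\gamma y_{j+1}+9\zeta_{k(j)}.$$
Then $\eta_j\le1$ and $\sum_j\eta_j\le1+K/(K-1)$, so $\prod_j(1+\eta_j)\le C$. By (4), (5), and the monotonicity of $\ell_k$,
$$Q(y_j)\le(1+\eta_j)K\gamma^2Q(y_{j+1})+CM_j\delta_j^2/\eta_j.$$
Starting from $Q(y_n)=0$, we obtain
$$Q(y_0)\le CM\sum_{j<n}\frac{\gamma^{2j}\delta_j^2}{\eta_j}\le CM\mathfrak R^2.$$
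Finally, $y_0\le\gamma^n\Delta+9V\mathfrak R$ and
$$\|\theta-\theta_m\|_I\le y_0+\sqrt{Q(y_0)/|I|}.\tag{6}$$
This proves (2) and completes the proof of Theorem 3.1. ∎

Corollary 3.1 follows from (2) with $n=\infty$ and the next lemma. The three failure probabilities sum to $\alpha$.

**Lemma 4.3.** *Under the conditions of Corollary 3.1, with probability at least $1-\alpha/3$, every $\theta\in\Theta$ and $M\ge1$ satisfy*
$$\|\theta-\theta_m\|_\nu\le\sqrt{2/c_\nu}\,\big(\|\theta-\theta_m\|_I+4V\delta(M)\big),\qquad I=\{1+L,1+2L,\dots,1+ML\}.$$

### 4.3 Linear Classes

By the volume bound, a $\zeta$-separated subset of a ball of radius $R$ in a $d$-dimensional normed space has at most $(1+2R/\zeta)^d$ points. Hence
$$|\Theta_k|\le(1+2^{k+1})^d,\qquad N_k(\Delta)\le(5+2\Delta/\zeta_k)^d.\tag{7}$$

*Proof of Theorem 3.2.* Work on the event of Lemma 4.2. By enlarging $C$, we may assume $t\ge k_0$. Fix $\theta\in\mathcal C_t$, and write $\Gamma=\Gamma_t$ and $z=\sqrt t\,\|\theta-\theta_m\|_{[t]}$. Let $n$ be the least integer with $\gamma^n\Gamma\le1/2$, and set
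$$k=\lceil\log_4t\rceil,\qquad G=\sum_{j<n}(\gamma\sqrt K)^j\le CA(\Gamma),\qquad\eta_j=\frac{(\gamma\sqrt K)^j}G.$$
Then $\sum_j\eta_j=1$, $\log(1/\eta_j)\le C\log(2\Gamma)$, and $\sum_j(K\gamma^2)^j/\eta_j=G^2$. Iterating (4) from $y_n=\Delta$ with this single $k$ gives
$$Q(y_0)\le CG^2\big(\ell_k(\Delta)+\ell_{k_0}+\log(2\Gamma)\big).$$
Since $\sqrt t\,\Delta\le\Gamma z$, we have $\sqrt t\,y_0\le z/2+9V^2$ and $\Delta/\zeta_k\le2\Gamma z$. By (6) and (7), there is a constant $C_1$ such that
$$z^2\le C_1G^2\big(d\log(2\Gamma)+\log(k/\alpha)+d\log(2+z)\big).$$
Apply $\log(2+z)\le\log(2+z_0)+z^2/z_0^2$ with $z_0^2=2C_1G^2d$, and absorb $z^2/2$ into the left side. As $\log(2+z_0)\le C\log(2d\Gamma)$ and $k\le2\log t$, the theorem follows. ∎

### 4.4 Lower Bounds

Assume (3), and put $\rho=1/(32m^3C_0)$ and $a_0=\rho/32$. Fix a measurable map $\varphi:\mathcal S\to\mathcal S$ and a law $\nu$, and let $S_1\sim\nu$. The hard instances have two actions. With probability $1/K$ the policy *advances* from $s$ to $\varphi(s)$. Otherwise it *restarts* from $\nu$.

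**Lemma 4.4.** *For every $0<\iota\le\min\{1,K-1\}$, there is $q\in[V/2-1/8,V/2+1/8]^m$ with the following property. Each measurable $h:\mathcal S\to[0,a_0]$ can be assigned reward densities, positive and Lipschitz on $[0,1]$, under which Assumption 2 holds and*
$$\theta_m(s,i)=q_i+h(s).$$
*The corresponding laws $\mathbb P_h$ of the first $T$ transitions satisfy*
$$\mathrm{KL}(\mathbb P_h,\mathbb P_{h'})\le\frac1{2048\,a_0^2}\sum_{u=1}^T\mathbb E\big(\mu_h(S_u)-\mu_{h'}(S_u)\big)^2,$$
*where $\mu_h=h-\gamma\,h\circ\varphi+\iota\big(h-\gamma\int h\,d\nu\big)$.*

The parameter $\iota$ only serves to keep the densities positive. Apart from its contribution, $h$ is the value function for reward $\mu_h$ of the policy that always advances. The data come from a policy that advances with probability $1/K$.

Now let $B_0,\dots,B_n$ be disjoint sets, let $o$ be a state outside them, and let $\nu(B_0)=1$. Suppose that $\varphi$ maps $B_k$ into $B_{k+1}$ for $k<n$, and maps every other state to $o$. Let $\psi_1,\dots,\psi_D:B_n\to[0,1]$ have disjoint supports and satisfy $\int\psi_b(\varphi^n(s))^2\,\nu(ds)=c_\psi/D$ for every $b$. For $\omega\in\{0,1\}^D$ and an amplitude $a>0$, define
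$$h_\omega(s)=a\gamma^{n-k}\sum_{b=1}^D\omega_b\,\psi_b(\varphi^{n-k}(s))\quad\text{for }s\in B_k,\tag{8}$$
and set $h_\omega=0$ elsewhere.

**Lemma 4.5.** *Let $a\le a_0\min\{1,\sqrt{DK^n/T}\}$ and $\iota=\min\{K-1,T^{-1/2}\}$. If $\omega$ and $\omega'$ differ in one coordinate, then $\mathbb P_{h_\omega}$ and $\mathbb P_{h_{\omega'}}$ are within $1/10$ in total variation. If $\Theta$ contains every $q+h_\omega$, then the accuracy $a\gamma^n\sqrt{c_\psi}/6$ is unattainable.*

*Proof of Theorem 3.3(a).* Take $B_k=[d]\times\{k\}$, $\varphi(b,k)=(b,k+1)$ for $k<n$, and $\nu$ uniform on $B_0$. Let $D=d$ and let $\psi_b$ be the indicator of $(b,n)$, so that $c_\psi=1$. The functions $q+h_\omega$ form a $d$-dimensional linear class. Lemma 4.5 with the largest admissible $a$ gives the first claim, because $a_0/6\ge1/(10^4m^3C_0)$.

For $d=1$, the two values of $\theta_m(s_0,i)$ differ by $a\gamma^n\ge\varepsilon$. By the total variation bound, a valid interval contains both values with probability at least $1-2\alpha-1/10$. ∎

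*Proof of Theorem 3.3(b).* Let $e_0=(1-\gamma^{1/\beta})/4$ and $B_0=[0,e_0)^d$. For $1\le k\le n$, let $B_k$ be a half-open cube of side $e_0\gamma^{(n-k)/\beta}$. The sides sum to at most $1/2$, so the cubes fit next to each other along the first axis. Take $o=(1,\dots,1)$, let $\nu$ be uniform on $B_0$, and let $\varphi$ rescale $B_k$ onto $B_{k+1}$.

Fix a smooth nonzero $[0,1]$-valued function $\psi$ with compact support in $(0,1)^d$. Divide $B_n$ into $D=J^d$ equal cubes, and let the $\psi_b$ be the rescaled copies of $\psi$ on them. Then $c_\psi=\int\psi^2$.

On $B_k$, each bump in (8) has height at most $a\gamma^{n-k}$ and lives on a cube of side at least $e_0\gamma^{(n-k)/\beta}/J$. The powers of $\gamma$ therefore cancel in its Hölder norm. Since the bumps lie in disjoint cubes, $\|h_\omega\|_{C^\beta}\le C'aJ^\beta$, with $C'$ independent of $n$ and $J$.

Choose $J=\lceil(T/K^n)^{1/(2\beta+d)}\rceil$ and $a=\min\{a_0,V/C'\}J^{-\beta}$. Then every $q+h_\omega$ lies in the Hölder class, and $J^{-\beta}\le\min\{1,\sqrt{DK^n/T}\}$. Lemma 4.5 applies, and the claim follows from
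$$J^{-\beta}\ge2^{-\beta}\min\big\{1,(K^n/T)^{\beta/(2\beta+d)}\big\}.\qquad\text{∎}$$

### 4.5 Minimax Rates

We prove Corollary 3.2. Since $\gamma=K^{-\xi}$, splitting the sum where $K^jx$ crosses $1$ gives, for $p>0$ and $0<x\le1$,
$$\sum_{j\ge0}\gamma^j\min\{1,(K^jx)^p\}\lesssim\begin{cases}x^{\min\{p,\xi\}},&p\ne\xi,\\ x^\xi\log(2/x),&p=\xi.\end{cases}\tag{9}$$
We apply Corollary 3.1 with $L=1$ and $c_\nu=1-1/K$.

A $\beta$-Hölder ball on $[0,1]^d$ has supremum-norm entropy $O(\zeta^{-d/\beta})$ at scale $\zeta$ [16]. Thus $\delta(x)\lesssim x^{-\beta/(2\beta+d)}$, and (9) gives the three Hölder upper bounds.

For a linear class, (7) gives $\delta(x)\lesssim\sqrt{(d/x)\log(2+x/d)}$. If $\xi\ge1/2$, bound the logarithm by its value at $x=T$ and use (9) with $p=1/2$. If $\xi<1/2$, fix $p\in(\xi,1/2)$. Then $\delta(x)\lesssim\min\{1,(d/x)^p\}$, and (9) gives $(d/T)^\xi$ with no logarithm.

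The lower bounds follow from Theorem 3.3. Take $n=0$ for the regression rates. For the slow rates, take $n=\lceil\log_KT\rceil$ in the Hölder case and $n=\lceil\log_K(T/d)\rceil$ in the linear case. ∎

## 5 Conclusions

We have shown that realizability suffices for anytime-valid inference on the quantile Bellman fixed point over arbitrary state spaces. For linear and Hölder classes, the minimax exponent is the smaller of the regression exponent and $\log(1/\gamma)/\log K$. The second exponent arises because the quantile projection can give large weight to states that the policy almost never reaches.

Several questions remain. We have not tracked the dependence of $C$ on the horizon or closed the logarithmic gaps in Corollary 3.2. The confidence sequence enumerates nets, and an efficient version is open even for linear features. Finally, the lower bounds concern $\theta_m$ itself and their constants decrease with $m$. It would be useful to know the sharp joint dependence on $m$ and $T$, and which other representations of the return distribution avoid the slow regime.

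## Appendix A. Proofs of Supporting Results in Section 4

### A.1 Proof of Lemma 4.1

Condition on $\mathscr F_{u-1}$. Write $s=S_u$, $S'=S_{u+1}$, and $\zeta=\zeta_k$, and let $(i,\sigma)$ be as in (1). The claim is trivial if $U_u=0$, so assume $|f-g|(s)=x+U_u$. Put
$$z_j=\theta_m(s,i)-\gamma\theta_m(S',j),\qquad\tilde z_j=f(s,i)-\gamma f(S',j)-2\sigma\zeta.$$
Since $\|g-\theta_m\|_\infty\le\zeta$,
$$\sigma(\tilde z_j-z_j)\ge|f-g|(s)-\gamma|f-g|(S')-4\zeta\ge U_u-W_{u+1}.$$
For every $y\in[0,U_u]$, the right side is at least $\min(y,r)-(W_{u+1}-U_u+y)_+$. As $F_{s,S'}$ is nondecreasing and $C_0$-Lipschitz,
$$\sigma F_{s,S'}(\tilde z_j)\ge\sigma F_{s,S'}\big(z_j+\sigma\min(y,r)\big)-C_0(W_{u+1}-U_u+y)_+.$$
Average over $j$ and $S'$, and subtract $\sigma\tau_i$. Continuity gives $F_s^\star(\theta_m(s,i))=\tau_i$, so Assumption 2 yields
$$\mathbb E[Y_u^{f,g}\mid\mathscr F_{u-1}]\ge\kappa\min(y,r)-C_0\,\mathbb E\big[(W_{u+1}-U_u+y)_+\mid\mathscr F_{u-1}\big].$$
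Integrate over $y\in[0,U_u]$ and use $\int_0^{U_u}(W_{u+1}-U_u+y)_+\,dy\le W_{u+1}^2/2$. ∎

### A.2 Proof of Lemma 4.2

**Step 1: A concentration event.** Fix $k$, $f\in\Theta_k$, $b$, and $l$. Put $g=\theta_m^{[k]}$, $x=b\zeta_k$, and $\lambda=\lambda_l$. In the notation of Lemma 4.1, let
$$X_u=U_uY_u^{f,g}+\frac{C_0}2W_{u+1}^2.$$
We have $U_u\le V$ and $W_u\le3V$, so $|X_u|\le C$ and $X_u^2\le C(U_u^2+W_{u+1}^2)$. We only use $l$ large enough that $\lambda|X_u|\le1/2$ always holds.

For $|z|\le1/2$, we have $\exp(-z-z^2)\le1-z$. Lemma 4.1 therefore shows that
$$\exp\Big\{\sum_{u\le t}\big(\lambda\kappa H(U_u)-\lambda X_u-\lambda^2X_u^2\big)\Big\}$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\alpha/3$, all such $(k,f,b,l)$ and all $t$ satisfy
$$\lambda\kappa\sum_{u\le t}H(U_u)\le\lambda\sum_{u\le t}X_u+\lambda^2\sum_{u\le t}X_u^2+\log\frac{3\cdot2^l}{\alpha w_kw_bw_{\operatorname{rk}_g(f)}}.\tag{10}$$
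We work on this event.

**Step 2: A surviving candidate.** Fix $\theta\in\mathcal C_t$, $k\le t$, and $y\ge0$. Take $f=\theta^{[k]}$, and let $x=b\zeta_k$ be the least multiple of $\zeta_k$ with $x\ge\gamma y+6\zeta_k$. If $x\ge\Delta$, then $Q(\gamma y+9\zeta_k)=0$ and the bounds on it below are trivial. So assume $b<\Delta/\zeta_k\le2^k$.

Each term of $E_{t,k}(f)$ is below $3/(\alpha w_k)$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\lambda\sum_{u\le t}U_uY_u^{f,g}\le\lambda^2\sum_{u\le t}U_u^2+\log\frac{3\cdot2^l}{\alpha w_kw_bw_{\operatorname{rk}_f(g)}}.\tag{11}$$
Since $\|f-g\|_\infty\le\Delta+2\zeta_k$, both ranks are at most $N_k(\Delta)$. Hence the logarithms in (10) and (11) are at most $C(\ell_k(\Delta)+l)$.

Substitute (11) into (10), multiply by $2/(\lambda\kappa)$, and shift time using $\sum_{u\le t}W_{u+1}^2\le\sum_{u\le t}W_u^2+9V^2$. This gives
$$\sum_{u\le t}\big(2H(U_u)-C\lambda U_u^2\big)\le(1+C\lambda)K\sum_{u\le t}W_u^2+\frac C\lambda\big(\ell_k(\Delta)+l\big).\tag{12}$$
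Write $e_u=|\theta-\theta_m|(S_u)$. It differs from $|f-g|(S_u)$ by at most $2\zeta_k$. Since $\gamma y+6\zeta_k\le x\le\gamma y+7\zeta_k$,
$$W_u\le\gamma(e_u-y)_+,\qquad(e_u-\gamma y-9\zeta_k)_+\le U_u\le e_u.\tag{13}$$

**Step 3: Errors larger than $r$.** For $a\in[0,V]$ we have $2H(a)\ge(r/V)a^2$. With a fixed sufficiently small $\lambda$, (12) and (13) give
$$Q(\gamma y+9\zeta_k)\le CQ(y)+C\ell_k\qquad\text{for all }y\ge0.$$
Iterate this with $k=k_0$, starting from $Q(V)=0$. After $j$ steps the threshold is at most $\gamma^jV+r/2$. It falls below $r$ after a number of steps depending only on $\gamma$ and $r$. Therefore $Q(r)\le C\ell_{k_0}$.

**Step 4: The sharp coefficient.** We have $2H(a)=a^2-(a-r)_+^2$, and (13) gives $\sum_{u\le t}(U_u-r)_+^2\le Q(r)$. For small $\lambda$, (12) and (13) then imply
$$(1-C\lambda)\,Q(\gamma y+9\zeta_k)\le(1+C\lambda)K\gamma^2Q(y)+C\ell_{k_0}+\frac C\lambda\big(\ell_k(\Delta)+l\big).$$
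Choose $l$ with $\lambda_l\in(c\eta/2,c\eta]$, where $c$ is small enough that $(1+C\lambda)/(1-C\lambda)\le1+\eta$. Then $l\le C(1+\log(1/\eta))$, and (4) follows. ∎

### A.3 Proof of Lemma 4.3

Fix $k$ and $f\in\Theta_k$, and let $g=\theta_m^{[k]}$. The variable $Z_j=|f-g|(S_{1+jL})^2/V^2$ lies in $[0,1]$. Given $S_1,S_{1+L},\dots,S_{1+(j-1)L}$, its mean is at least $\bar z=c_\nu\|f-g\|_\nu^2/V^2$.

Since $\exp(-z)\le1-z/2$ on $[0,1]$, the process $\exp(M\bar z/2-\sum_{j\le M}Z_j)$ is a supermartingale in $M$. Moreover, $\sum_k|\Theta_k|\exp(-\ell_k)=\alpha/3$. Hence, with probability at least $1-\alpha/3$, all $k$, $f$, and $M$ satisfy
$$c_\nu\|f-g\|_\nu^2\le2\|f-g\|_I^2+2V^2\ell_k/M.$$
Take $f=\theta^{[k]}$. The triangle inequality and $c_\nu\le1$ give
$$\|\theta-\theta_m\|_\nu\le\sqrt{2/c_\nu}\,\Big(\|\theta-\theta_m\|_I+4\zeta_k+V\sqrt{\ell_k/M}\Big).$$
Minimizing over $k$ and using the trivial bound $\|\theta-\theta_m\|_\nu\le V$ proves the lemma. ∎

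### A.4 Proof of Lemma 4.4

Apply Lemma B.1 below with $A_0=\iota C_0/(K-1)$ to obtain $q$, $p_0$, and $p_1$. Let $\Xi$ be the triangular density on $[7/8,1]$ minus the triangular density on $[0,1/8]$. Then $|\Xi|\le16$, $\int\Xi^2\le32$, and $\int_0^x\Xi=-1$ for $x\in[1/8,7/8]$.

At state $s$, give the restart action the reward density $p_0$, and give the advance action the density
$$p_1+C_0\,\mu_h(s)\,\Xi.$$
Since $|\mu_h|\le2a_0$, the perturbation is at most $1/(32m^3)$ in absolute value. It is supported where $p_1=1/(8m)$. Thus all densities are positive, Lipschitz, and bounded by $C_0$, and every $F_{s,s'}$ is $C_0$-Lipschitz.

Put $\theta(s,i)=q_i+h(s)$ and let $|y|\le\rho/2$. For every $s'$ and $j$, the point
$$\theta(s,i)+y-\gamma\theta(s',j)=z_{ij}+h(s)-\gamma h(s')+y$$
lies within $\rho$ of $z_{ij}=q_i-\gamma q_j$, where both densities are constant. By (14), the CDF of the Bellman target of $\theta$ at state $s$, evaluated at $\theta(s,i)+y$, equals
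$$\tau_i+\kappa\big(h(s)-\gamma h(\varphi(s))+y-\mu_h(s)\big)+\kappa\iota\Big(h(s)-\gamma\int h\,d\nu+y\Big)=\tau_i+\kappa(1+\iota)y.$$
So $\theta$ is the fixed point $\theta_m$, and Assumption 2 holds because $r\le\rho/2$.

The law of the states and actions does not depend on $h$. Given them, the rewards are independent. The KL divergence between two advance densities at $s$ is at most their $\chi^2$ divergence, which is at most
$$16m\,C_0^2\big(\mu_h(s)-\mu_{h'}(s)\big)^2\int\Xi^2\le\frac{(\mu_h(s)-\mu_{h'}(s))^2}{2048\,a_0^2}.$$
Summing over time completes the proof. ∎

### A.5 Proof of Lemma 4.5

By (8), the function $h_\omega-\gamma\,h_\omega\circ\varphi$ equals $a\sum_b\omega_b\psi_b$ on $B_n$ and vanishes elsewhere. Extend each $\psi_b$ by zero. If $\omega$ and $\omega'$ differ only in coordinate $b$, then
$$|\mu_{h_\omega}-\mu_{h_{\omega'}}|\le a\psi_b+a\iota.$$
The chain enters $B_n$ only through a draw from $\nu$ followed by $n$ consecutive advances. Since $c_\psi\le1$, this gives $\mathbb E\,\psi_b(S_u)^2\le K^{-n}/D$. Lemma 4.4 then yields
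$$\mathrm{KL}(\mathbb P_{h_\omega},\mathbb P_{h_{\omega'}})\le\frac{Ta^2}{1024\,a_0^2}\Big(\frac1{DK^n}+\iota^2\Big)\le\frac1{512}.$$
By Pinsker's inequality, the total variation distance is at most $1/32<1/10$.

The rest is Assouad's argument. Given $\hat\theta$, let $\hat\omega$ minimize $\|\hat\theta-q-h_{\omega'}\|_\nu$ over $\omega'$. Let $\omega$ be uniform, and let $Z$ be the fraction of coordinates in which $\hat\omega$ and $\omega$ differ. The triangle inequality gives
$$\|\hat\theta-q-h_\omega\|_\nu\ge\tfrac12\|h_{\hat\omega}-h_\omega\|_\nu=\tfrac12a\gamma^n\sqrt{c_\psi Z}.$$
Each coordinate is wrong with probability at least $(1-1/10)/2$, so $\mathbb EZ\ge0.45$. Hence $\mathbb P(Z\ge1/9)\ge0.45-1/9>1/3$, and this bound must hold for at least one fixed $\omega$. ∎

## Appendix B. Proof of the Technical Lemma

**Lemma B.1.** *Assume (3), let $\rho=1/(32m^3C_0)$, and let $0<A_0\le A_1=C_0$. There exist $q\in[V/2-1/8,V/2+1/8]^m$ and positive Lipschitz densities $p_0,p_1\le C_0$ on $[0,1]$ with the following properties. The points $z_{ij}=q_i-\gamma q_j$ lie in $[1/4,3/4]$. For $e\in\{0,1\}$, the density $p_e$ equals $A_e$ within distance $\rho$ of every $z_{ij}$, and equals $1/(8m)$ on $[0,1/8]\cup[7/8,1]$. The CDF $\bar F$ of $K^{-1}p_1+(1-K^{-1})p_0$ satisfies*
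$$\frac1m\sum_{j=1}^m\bar F(z_{ij})=\tau_i\qquad\text{for all }i\in[m].\tag{14}$$

*Proof.* For any $q$ in the box, $|z_{ij}-1/2|\le(1+\gamma)/8\le1/4$. Define
$$\chi_q(x)=\min\Big\{1,\big(2-\min_{i,j}|x-z_{ij}|/\rho\big)_+\Big\}.$$
This function equals $1$ within $\rho$ of every $z_{ij}$ and is supported in $(1/8,7/8)$. Also $\int\chi_q\le4m^2\rho=1/(8mC_0)$.

Let $\Lambda$ be the triangular density on $J_0=[\tfrac12-\tfrac1{8V},\tfrac12+\tfrac1{8V}]$, whose height is $8V\le C_0/2$. On $[0,1]$, set
$$p_e=A_e\chi_q+(1-\chi_q)\Big(\frac1{8m}+c_e\Lambda\Big),$$
with $c_e$ chosen so that $\int p_e=1$. The terms not involving $\Lambda$ have mass at most $1/(4m)$, and $\int(1-\chi_q)\Lambda\ge15/16$. Therefore $0<c_e\le16/15$, which gives $0<p_e\le C_0$. Each $p_e$ is Lipschitz, takes the required constant values, and puts mass at most $1/(4m)$ outside $J_0$.

It remains to choose $q$ so that (14) holds. The map
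$$\Psi_i(q)=\frac1m\sum_j\bar F(z_{ij})-\tau_i,$$
in which $\bar F$ also depends on $q$, is continuous on the box. If $q_i=V/2+1/8$, then every $z_{ij}\ge\tfrac12+\tfrac1{8V}$, so $\Psi_i(q)\ge1-1/(4m)-\tau_m>0$. If $q_i=V/2-1/8$, then every $z_{ij}\le\tfrac12-\tfrac1{8V}$, so $\Psi_i(q)\le1/(4m)-\tau_1<0$.

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$th coordinate is negative on the lower $i$th face and positive on the upper one. Hence $\Psi(q)=0$ for some $q$, which is (14). ∎
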